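# A SHORT PROOF OF THE POLYDISC BOUND FOR POISSON MINIMAX RISK AND OF ITS SHARPNESS

Claude

*Autonomous unpublished manuscript*

> Let $p$ independent Poisson counts have mean vector $\tau$ in a relatively open set $T\subset[0,\infty)^p$, and let $\rho(T)$ be the minimax risk for the loss $\sum_i(\delta_i-\tau_i)^2/\tau_i$. Johnstone and MacGibbon showed for connected $T$ that $\rho(T)\ge p^2/(p+\lambda(\Omega))$, where $\lambda(\Omega)$ is the bottom of the Dirichlet spectrum of the polydisc transform $\Omega\subset R^{2p}$ of $T$. We prove this, without connectedness, by one integration by parts and the Cauchy–Schwarz inequality. For bounded $T$ under a mild boundary condition, we also give a short proof of their expansion $\rho(mT)=p-\lambda(\Omega)/m+o(m^{-1})$ and, when $T$ is connected, of the convergence of least favorable priors. The tool is an exact identity: each Gaussian estimator in $R^{2p}$ that rescales every coordinate plane by a function of the $p$ radii has the same risk as a randomized Poisson estimator.

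*Key words and phrases.* Polydisc transform, van Trees inequality, second-order minimax, principal eigenvalue, noncentral chi-square.

## 1. Introduction.

How much is gained by knowing that a vector of Poisson means lies in a given set? Let $X_1,\dots,X_p$ be independent Poisson variables with mean vector $\tau\in T\subset R_+^p=[0,\infty)^p$, and measure error by

$$L(\delta,\tau)=\sum_i(\delta_i-\tau_i)^2/\tau_i .$$

The estimator $X$ has constant risk $p$, so the gain is the amount by which the minimax risk $\rho(T)$ falls below $p$.

Johnstone and MacGibbon (1992), cited below as JM, found the answer in twice the dimension. Write a point of $R^{2p}$ as $\omega=(z_1,\dots,z_p)$ with $z_i\in R^2$, and set

$$\tau(\omega)=(|z_1|^2,\dots,|z_p|^2),\qquad \Omega=\tau^{-1}(T).$$

They call $\Omega$ the *polydisc transform* of $T$. Their main result has two parts. Theorem 7 of JM is the bound $\rho(T)\ge p^2/(p+\lambda(\Omega))$ for relatively open, connected $T$. Theorem 9 says that, for bounded $T$ with sufficiently smooth boundary, the bound is sharp to second order along the dilates $mT$, and it identifies the limit of the least favorable priors. The proof of the second part is deferred to Johnstone and MacGibbon (1993).

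We prove both parts. The proof of the bound in JM quotes a Bayes risk inequality on $T$, admits priors reaching the coordinate faces by a logarithmic cutoff, and changes variables. It then uses existence and uniqueness of the principal eigenfunction to show that rotation invariant test functions suffice. Section 2 works on $\Omega$ from the outset, with an arbitrary test function. It needs no quoted risk inequality, cutoff, symmetry or spectral theory.

Section 3 proves the risk identity, which bounds each Poisson Bayes risk by a Gaussian one with no error term. Sharpness and convergence of the priors then follow together from one compactness argument (Section 4). No Poisson probability or risk is ever approximated. Section 5 discusses earlier work, and the Appendix checks the boundary condition.

NOTATION. $D$ is the gradient and $D\cdot$ the divergence in $R^{2p}$. For $x\in\mathbf Z_+^p$, put $q_x(\tau)=\prod_i e^{-\tau_i}\tau_i^{x_i}/x_i!$. Functions of $\tau$ are also regarded as functions of $\omega$. The Sobolev space $W_0^{1,2}(\Omega)$ is the closure in $W^{1,2}(R^{2p})$ of $C_0^1(\Omega)$, the $C^1$ functions with compact support in $\Omega$.

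DEFINITIONS. (i) Throughout, $T$ is nonempty and relatively open in $R_+^p$. Put $T^+=T\cap(0,\infty)^p$ and $\Omega^+=\tau^{-1}(T^+)$. Then $\Omega$ is open and $\Omega\setminus\Omega^+$ is a null set. Polar coordinates show that $\tau^{-1}(\overline T)=\overline\Omega$. They also exhibit $\Omega$ as a continuous image of $T\times[0,2\pi]^p$, so $\Omega$ is connected if $T$ is.

(ii) The risk of an estimator $\delta:\mathbf Z_+^p\to R^p$ and the minimax risk are

$$R(\delta,\tau)=\sum_x\sum_i q_x(\tau)\frac{(\delta_i(x)-\tau_i)^2}{\tau_i},\qquad \rho(T)=\inf_{\delta\in\mathbf D}\ \sup_{\tau\in T^+}R(\delta,\tau).\tag{1}$$

As in JM, $\mathbf D$ consists of the estimators with $\delta_i(x)=0$ whenever $x_i=0$ and $\overline T$ meets the face $\{\tau_i=0\}$. For $\delta\in\mathbf D$, each term of the series extends continuously to $\overline T$. This defines $R(\delta,\cdot)$ as a lower semicontinuous function on $\overline T$, with the same supremum as on $T^+$. A prior $F$ on $\overline T$ has Bayes risk $r(F)=\inf_{\mathbf D}\int R(\delta,\tau)F(d\tau)$, and is *least favorable* if it maximizes $r$.

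(iii) The bottom of the Dirichlet spectrum is

$$\lambda(\Omega)=\inf\Big\{\int|Du|^2:\ u\in C_0^1(\Omega),\ \int u^2=1\Big\}.\tag{2}$$

The infimum is the same over $W_0^{1,2}(\Omega)$. For bounded $\Omega$ it is the smallest Dirichlet eigenvalue of $-\Delta$.

## 2. A lower bound.

The doubling of dimension enters through one fact: the field $z/|z|^2$ is divergence free in the punctured plane.

**THEOREM 1.** *For every nonempty, relatively open $T\subset R_+^p$,*

$$\rho(T)\ge\frac{p^2}{p+\lambda(\Omega)}\ge p-\lambda(\Omega).$$

*This remains true if the infimum in* (1) *is taken over all estimators.*

PROOF. Let $\delta$ be any estimator with $M=\sup_{T^+}R(\delta,\tau)<\infty$. For each $x$, define vector fields on $\Omega^+$ by their planar components:

$$A_x=\Big((\delta_i(x)-\tau_i)\frac{z_i}{\tau_i}\Big)_{i\le p},\qquad S_x=\Big((x_i-\tau_i)\frac{z_i}{\tau_i}\Big)_{i\le p}.$$

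Since $\tau_i=|z_i|^2$,

$$|A_x|^2=L(\delta(x),\tau),\qquad D\cdot A_x=-2p,\qquad Dq_x=2q_xS_x .$$

The Poisson mean and variance give $\sum_xq_xS_x=0$ and $\sum_xq_x|S_x|^2=p$.

The field $q_xA_x$ extends smoothly to $\Omega$. Indeed, $q_x\delta_i(x)/\tau_i$ could be singular only if $x_i=0$ and $T$ meets $\{\tau_i=0\}$. In that case $T$ contains a point whose only zero coordinate is $\tau_i$. There $q_x>0$, so $M<\infty$ forces $\delta_i(x)=0$.

Take $u\in C_0^1(\Omega)$ with $\int u^2=1$. The identity $\int D\cdot(u^2q_xA_x)=0$ reads

$$p\int u^2q_x=\int q_x\,uA_x\cdot(uS_x+Du).$$

Sum over $x$ and apply the Cauchy–Schwarz inequality:

$$p^2\le\Big(\int u^2\sum_xq_x|A_x|^2\Big)\Big(\int\sum_xq_x|uS_x+Du|^2\Big)\le M\Big(p+\int|Du|^2\Big).$$

Taking the infimum over $u$ and $\delta$ gives the first inequality. The second is $p^2\ge p^2-\lambda(\Omega)^2$. □

## 3. From Gaussian to Poisson estimators.

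Let $W=\omega+N$, where $N$ is normal in $R^{2p}$ with mean $0$ and covariance $\frac12I$. Thus $E|N|^2=p$. Denote the planar components of $W$ by $W_1,\dots,W_p$.

On the Poisson side, given $X$, draw independent variables $Y_i$ with gamma densities $e^{-y}y^{X_i}/X_i!$ on $(0,\infty)$. This randomization does not involve $\tau$.

**LEMMA 2.** *Let $c_1,\dots,c_p$ be measurable real functions on $(0,\infty)^p$. If $\tau=\tau(\omega)\in(0,\infty)^p$, then*

$$E_\tau\sum_i\frac{(c_i(Y)X_i-\tau_i)^2}{\tau_i}=E_\omega\sum_i\big|c_i(\tau(W))W_i-z_i\big|^2 .\tag{3}$$

PROOF. First consider one coordinate, drop its index and identify $R^2$ with $\mathbf C$. The joint density of $(X,Y)$ is

$$k(x,y)=e^{-\tau-y}(\tau y)^x/(x!)^2 .$$

Since $x^2k(x,y)=\tau y\,k(x-1,y)$ for $x\ge1$, we have $E[X^2\mid Y=y]=\tau y$.

In the coordinates $w=\sqrt y\,e^{\mathrm i\theta}$, the law of $W$ is $e^{-\tau-y}e^{w\bar z}e^{\bar wz}\,dy\,d\theta/2\pi$. Expand the last two exponentials. Only equal powers survive integration in $\theta$, so

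$$e^{-\tau-y}\int_0^{2\pi}(w\bar z)^j\,e^{w\bar z}e^{\bar wz}\,\frac{d\theta}{2\pi}=\sum_xx^jk(x,y),\qquad j=0,1 .$$

The case $j=0$ says that $|W|^2$ has the law of $Y$. The case $j=1$ then says that $E[W\bar z\mid |W|^2=y]=E[X\mid Y=y]$. Hence, for every real $c$,

$$E\Big[\frac{(cX-\tau)^2}{\tau}\,\Big|\,Y=y\Big]=c^2y-2c\,E[X\mid Y=y]+\tau=E\big[|cW-z|^2\,\big|\,|W|^2=y\big].$$

Now restore the indices. The pairs $(X_i,Y_i)$ are independent, and so are the $W_i$. The last identity therefore holds in coordinate $i$ when we condition on the whole vectors $Y=y$ and $\tau(W)=y$. Take $c=c_i(y)$, integrate against the common law of these vectors and sum over $i$. □

We apply the lemma to a Gaussian Bayes rule. The *lift* of a prior $F$ on $\overline T$ is the law of the point $\xi\in\overline\Omega$ with $\tau(\xi)\sim F$ whose $p$ polar angles are uniform and independent of each other and of $\tau(\xi)$.

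**PROPOSITION 3.** *Let $T$ be bounded and $F$ a prior on $\overline T$. Let $\xi$ follow the lift of $F$, independently of $N$, and let $g$ be the density of $W=\xi+N$. Then*

$$r(F)\le E\big|E[\xi\mid W]-\xi\big|^2=p-\int|D\sqrt g|^2 .\tag{4}$$

PROOF. The density $g(w)=\pi^{-p}Ee^{-|w-\xi|^2}$ is smooth and positive. Differentiation shows that the posterior mean, a bounded function, is

$$d(w)=E[\xi\mid W=w]=w+\frac{Dg(w)}{2g(w)} .$$

Since $\xi-d(W)$ is orthogonal to $W-d(W)$,

$$E|d(W)-\xi|^2=E|W-\xi|^2-E|d(W)-W|^2=p-\int\frac{|Dg|^2}{4g}.$$

This is the equality in (4).

The density $g$ is invariant under rotation of each plane, so $g(w)=G(\tau(w))$ with $G$ smooth on $(0,\infty)^p$. Thus $d_i(w)=c_i(\tau(w))w_i$ almost everywhere, with $c_i=1+\partial_iG/G$. Define

$$\delta_i(x)=E[c_i(Y)X_i\mid X=x].\tag{5}$$

This does not depend on $\tau$. It is finite because the right side of (3) is finite, and it vanishes when $x_i=0$. So $\delta\in\mathbf D$. Jensen's inequality and (3) give

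$$R(\delta,\tau(\omega))\le E_\omega|d(W)-\omega|^2,\qquad\omega\in\Omega^+ .$$

The left side is lower semicontinuous and the right side is continuous, so the inequality holds on $\overline\Omega$. Integrate it against the law of $\xi$. □

## 4. Asymptotics and examples.

Call a bounded open set $\Omega$ *regular* if every $u\in W^{1,2}(R^{2p})$ that vanishes almost everywhere outside $\overline\Omega$ belongs to $W_0^{1,2}(\Omega)$. This is all the boundary smoothness we need. It holds if $\Omega$ has a Lipschitz, or merely continuous, boundary. It also holds if $T$ has a $C^1$ boundary inside $(0,\infty)^p$, however that boundary meets the faces (Lemma 5).

Three textbook results are used.

(a) *The minimax theorem.* A continuous convex–concave function on a product of two compact convex sets has a saddle point [Sion (1958)]. For $\overline T\subset[0,b]^p$ this gives $\rho(T)=\max_Fr(F)$. Indeed, truncation to $[0,b]^p$ does not increase risk, and the truncated members of $\mathbf D$ form a compact convex set in the product topology. For these estimators the series (1) converges uniformly, so $R$ is jointly continuous, and it is convex in $\delta$. The priors on $\overline T$ form a weakly compact convex set.

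(b) *Rellich's theorem.* A bounded sequence in $W^{1,2}(R^{2p})$ has a subsequence that converges weakly in that space and strongly in $L^2$ of every ball.

(c) If $\Omega$ is bounded and connected, the infimum (2) is attained by exactly one nonnegative $u_\Omega\in W_0^{1,2}(\Omega)$ with $\int u_\Omega^2=1$ [Gilbarg and Trudinger (1983), Section 8.12]. This is needed only to identify the limiting prior.

**THEOREM 4.** *Let $T$ be nonempty, bounded and relatively open, with $\Omega$ regular. Then, as $m\to\infty$,*

$$\rho(mT)=p-\lambda(\Omega)/m+o(m^{-1}).\tag{6}$$

*Suppose also that $T$ is connected, and let $F_m$ be least favorable for $mT$. Then the image of $F_m$ under $\tau\mapsto\tau/m$ converges weakly to the distribution with density $f_T$, where $f_T(\tau(\omega))=\pi^pu_\Omega^2(\omega)$.*

The factor $\pi^p$ is the normalizing constant, which is left implicit in JM.

PROOF. By (a) there are least favorable priors $F_m$, and $r(F_m)=\rho(mT)$. The polydisc transform of $mT$ is $\sqrt m\,\Omega$, so the lift of $F_m$ is the law of $\sqrt m\,\xi_m$ with $\xi_m\in\overline\Omega$. Let $g_m$ be the density of $\sqrt m\,\xi_m+N$, and let $u_m$ be the square root of the density of $\xi_m+N/\sqrt m$. Since $\lambda(\sqrt m\,\Omega)=\lambda(\Omega)/m$, Proposition 3 and Theorem 1 give

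$$\int|Du_m|^2=m\int|D\sqrt{g_m}|^2\le m\,\big(p-\rho(mT)\big)\le\lambda(\Omega).\tag{7}$$

Also $\int u_m^2=1$, and for every $\varepsilon>0$,

$$\int_{\operatorname{dist}(\omega,\Omega)>\varepsilon}u_m^2\le P(|N|>\varepsilon\sqrt m)\to0.\tag{8}$$

By (b), (7) and (8), every sequence $m\to\infty$ has a subsequence along which $u_m\to u$ weakly in $W^{1,2}(R^{2p})$ and strongly in $L^2(R^{2p})$. The limit is nonnegative, has $\int u^2=1$ and vanishes almost everywhere outside $\overline\Omega$. By regularity, $u\in W_0^{1,2}(\Omega)$. Along the subsequence, therefore,

$$\lambda(\Omega)\le\int|Du|^2\le\liminf\int|Du_m|^2 .$$

Comparison with (7) shows that $m(p-\rho(mT))\to\lambda(\Omega)$ along the subsequence, and that $u$ attains the infimum (2). The original sequence was arbitrary, so (6) follows.

If $T$ is connected, then $u=u_\Omega$ by (c). Hence $u_m^2\to u_\Omega^2$ in $L^1$ as $m\to\infty$. Since $N/\sqrt m\to0$, the law of $\xi_m$ converges weakly to $u_\Omega^2(\omega)\,d\omega$. The rescaled prior is the law of $\tau(\xi_m)$, so it converges to the image of this measure under $\tau$. Like each $u_m$, the function $u_\Omega$ depends only on $\tau(\omega)$. As $dz_i=\frac12\,d\tau_i\,d\theta_i$, the image has density $f_T$. □

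*Examples.* The simplex $\{\tau\ge0:\sum_i\tau_i<b\}$ transforms to a ball, and a hyperrectangle transforms to a product of discs and annuli. These sets have Lipschitz boundaries, so Theorem 4 covers Examples A–C of JM. For the simplex it recovers $\rho(mT)=p-j_{p-1}^2/(bm)+o(m^{-1})$, where $j_{p-1}$ is the first positive zero of the Bessel function $J_{p-1}$.

## 5. Discussion.

The polydisc transform and the conclusions of Theorems 1 and 4 are due to Johnstone and MacGibbon (1992, 1993). Our account of the 1993 paper relies on its description in JM; we have not compared the arguments with its full text. That paper also constructs an explicit second-order minimax estimator, which we do not treat.

Integration by parts followed by Cauchy–Schwarz is the method of van Trees (1968), developed by Borovkov and Sakhanienko (1980), Brown and Gajek (1990) and Gill and Levit (1995). Recent versions are given by Gassiat and Stoltz (2024) and Young (2026). Section 2 is an instance of this method. Its economy comes from the choice of the fields $A_x$ on $\Omega$.

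The link between second-order minimax risk and Dirichlet eigenvalues was found for Gaussian data by Levit (1980), Berkhin and Levit (1980) and Bickel (1981). Sudijono, Dobriban and Tchetgen Tchetgen (2026) give a recent second-order analysis of a discrete model, by expansion of the risk. The equality in (4) is the identity of Brown (1971), and the passage to the limit in Section 4 follows the plan of Bickel's argument.

The case $j=0$ in Lemma 2 is the classical Poisson mixture representation of the noncentral chi-square law; see Baringhaus and Grübel (2021). The conditional law of $X_i$ given $Y_i$ is a Bessel distribution [Yuan and Kalbfleisch (2000)]. We know of no earlier statement of the risk identity (3), which is what allows the Gaussian argument to be used for Poisson data.

REMARK 1. Remark 3 of JM leaves the statistical reason for the doubling of dimension unexplained. Lemma 2 supplies one. In particular, let $\rho_G(\overline\Omega)$ be the minimax squared error risk for estimating $\omega\in\overline\Omega$ from $W=\omega+N$. A Bayes risk never exceeds the minimax risk, so (4) and (a) give, for every bounded, relatively open $T$,

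$$\frac{p^2}{p+\lambda(\Omega)}\le\rho(T)\le\rho_G(\overline\Omega).$$

REMARK 2. For $p\ge2$, the estimator of James and Stein (1961) in this Gaussian model has $c_i(y)=1-(p-1)/\sum_jy_j$. Given $X=x$, the sum $\sum_jY_j$ is gamma with shape $p+\sum_jx_j$. So (5) becomes

$$\delta(x)=\Big(1-\frac{p-1}{p-1+\sum_jx_j}\Big)x .$$

This is exactly the estimator of Clevenson and Zidek (1975).

## APPENDIX

Say that $\Omega$ has a *continuous boundary* at a point if, near that point and in suitable orthogonal coordinates, $\Omega$ is the region above the graph of a continuous function. It is standard that a bounded open set with this property at every boundary point is regular [Adams and Fournier (2003), Theorem 5.29]. The following variant is needed only if smoothness is assumed of $T$ rather than of $\Omega$.

**LEMMA 5.** *Let $T$ be bounded. If $\Omega$ has a continuous boundary at each boundary point with all $z_i\ne0$, then $\Omega$ is regular. This applies if, near each point of $\partial T\cap(0,\infty)^p$, the set $T$ is one side of a $C^1$ hypersurface.*

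PROOF. Let $u\in W^{1,2}(R^{2p})$ vanish almost everywhere outside $\overline\Omega$. Since $W_0^{1,2}(\Omega)$ is closed, we may truncate and assume that $u$ is bounded. The planar cutoff

$$\eta_n(z)=\min\{1,\ \log^+(n^2|z|)/\log n\}$$

vanishes near $0$, equals $1$ for $|z|\ge1/n$ and has $\int_{R^2}|D\eta_n|^2=2\pi/\log n$. Hence $u\prod_i\eta_n(z_i)\to u$ in $W^{1,2}$. We may therefore assume that all $z_i\neq0$ on the support of $u$.

A partition of unity now splits $u$ into finitely many pieces, each compactly supported in $\Omega$ or in a neighborhood where $\Omega$ is the region above a graph. A small upward translation moves the support of a piece of the second kind into $\Omega$. Translation is continuous in $W^{1,2}$, so mollification shows that every piece lies in $W_0^{1,2}(\Omega)$.

The last assertion holds because $\omega\mapsto\tau(\omega)$ is a submersion where all $z_i\ne0$. □
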